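# The data is its own sample: Private auditing without mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an auditor that must answer each query about a private data set exactly or deny it, while keeping an attacker's beliefs close to a known prior. Simulatable auditors do this by sampling data sets consistent with the earlier answers, which is feasible only for special queries and priors. Yet the auditor already holds one perfect sample, the real data set. We ask whether it may start a random walk there, and show that it may. For any prior that can be sampled and any polynomial list of secrets of non-negligible probability, we give a polynomial-time shutdown rule, the *fuse*, that makes every auditor private for arbitrary adaptive black-box queries. The guarantee accounts for denials and needs no mixing assumption. The fuse is unlikely to blow when safety can be witnessed by local changes to the data. When the walk mixes, we obtain a statistically simulatable auditor that no efficient data-blind auditor can match if one-way permutations exist. For i.i.d. continuous data, we obtain a quantile auditor that is private against all attackers. With high probability it answers any fixed list of $n^{1/13}$ median queries on large sets that pairwise differ substantially.

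*Keywords:* Auditing, Probabilistic compromise, Markov chains

> "*Solvitur ambulando.*" (It is solved by walking.)
> [Latin saying]

## 1. Introduction

Let $X$ be a private data set drawn from a known distribution $\pi$. An attacker poses queries $q_1,q_2,\ldots$, and an auditor replies to each with the true answer or with "denied". Under *probabilistic compromise*, privacy is breached if the replies noticeably change the probability of a secret, such as the event that one person's salary lies in a given range.

Kenthapadi, Mishra, and Nissim [10] showed that denials can themselves cause a breach. Their remedy is to require that decisions be *simulatable* from what the attacker already knows. To reach a decision, their auditor samples from the posterior and estimates how often the new answer would be unsafe. They carry this out for `sum` queries and logconcave priors. Privacy rests on the accuracy of the sampler, so each new class of queries calls for a new sampling theorem. For general queries, even finding one consistent data set is intractable.

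All the auditors in [10] are simulatable for the simplest reason: their decisions never consult $X$. We call such auditors *blind*. But $X$ is itself an exact sample from the posterior, and it costs nothing. This suggests a question: *may the auditor start its sampler at the real data?*

There is an evident danger. A walk that has not mixed remembers where it began, so denials will again depend on the data, and the auditor cannot in general tell whether its walk has mixed. Our starting point is that this dependence can be made harmless. A long walk remembers only features of the data that change slowly. If a short walk already randomizes every secret, then slowly changing features say nothing about the secrets. Unlike mixing, this condition can be tested.

### 1.1. Contributions

Our main contribution is the *fuse*, which can be placed around any auditor, including one whose denials leak. Before each reply, it takes a long walk from $X$ and runs a safety test from the endpoint. If the test fails, it denies this query and all later ones. We prove that the result is private for every reversible proposal rule and all adaptively chosen queries (Theorem 5.1). The overhead is polynomial in the number of rounds and secrets, the chosen walk length, and the inverse privacy parameters. The queries are used only as black boxes.

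Since denying everything is also private, we next prove a utility guarantee. The fuse is unlikely to blow if each secret can be randomized by a *local decoy*, a modification of the data that the walk can imitate (Theorem 6.1). The auditor need not know the decoy. We also show that no efficient black-box auditor can answer all safe queries.

We then return to simulatability, for finite data domains. We give an efficient auditor that is private against all attackers. Against attackers for which the walk mixes, it agrees with high probability with an ideal simulatable auditor that computes posteriors exactly (Theorem 7.1). If one-way permutations exist, no efficient blind auditor does this (Theorem 7.2).

Finally we consider queries for the $k$th ranked element, a class left open in [10]. For i.i.d. continuous data, we give an efficient auditor that is private against adaptive attackers. With high probability it answers any data-independent list of $n^{1/13}$ non-extreme quantile queries, provided that each query set has $\Omega(n)$ members, and $\Omega(n)$ members outside each earlier set (Theorem 8.1). The proof requires neither a mixing bound nor an analysis of adaptive quantile queries.

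### 1.2. Overview of the paper

Section 2 reviews earlier work, and Section 3 gives two examples. Section 4 sets up the model. We prove privacy in Section 5 and utility in Section 6. Sections 7 and 8 treat simulatability and quantile queries.

## 2. Related work

### 2.1. Auditing

Nabar et al. [15] extend the approach of [10] to `max` and `min` queries, using inference methods designed for those queries. Mardziel et al. [14] enforce bounds on an attacker's beliefs by abstract interpretation, trading precision for running time. Guarnieri et al. [8] obtain efficient enforcement for a tractable class of probabilistic logic programs. Each of these methods computes, samples or bounds the posterior. Bhaskar et al. [2] prove that exact answers are private for certain queries and distributions.

The closest idea in auditing is the *simulatable binding* of Zhang, Jajodia, and Brodsky [17]. It lets a decision depend on the data through a safe set of candidate data sets. The region explored by our walk plays the role of such a set, but it is never described explicitly and has no sharp boundary.

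Black-box queries have also been studied with noisy answers. Zhu, Sridhar, and Devadas [18] handle adaptive queries under a known prior by maintaining the posterior over an enumerated set of data sets, and leave intractably large sets to future work. Linder et al. [12] need no prior and achieve differential privacy, but show that this takes superpolynomially many evaluations for typical parameters. Our fuse resembles propose-test-release [6] in testing near the real data, and privacy filters [16] in halting permanently.

### 2.2. Markov chains that do not mix

Besag and Clifford [1] showed how to run a chain from an observation so as to obtain samples exchangeable with it. Chikina, Frieze, and Pegden [3] give a related significance test. Lemma 5.2 is the Besag–Clifford argument. It bounds the chance of giving an unsafe answer, but does not control what the decision reveals.

Liu et al. [13] study *locally stationary* distributions. They show that a slowly mixing chain inherits properties of the stationary distribution that hold for local reasons. Theorem 6.1 follows this principle. The new step in our privacy proof is that the *attacker's posterior*, including everything learned from the fuse, is locally stationary on average.

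## 3. Examples where decisions depend on the data

### 3.1. Testing the true answer

Let $X$ consist of uniform bits, in blocks of $k$, and let $q_t$ be the AND of block $t$. The answer 0 moves the probability of each bit by at most $2^{-k}$, whereas the answer 1 exposes the block. An auditor that tests the true answer therefore denies exactly when that answer is 1. Within $2^k$ queries, a denial exposes $k$ bits with probability at least $1-1/e$. Shutting down after the denial does not help.

### 3.2. Testing after a walk

Now take two blocks of four uniform bits. The walk redraws two bits of one block, and rejects moves that change an earlier answer. After the parity of all eight bits has been released, the walk cannot change the parity $P$ of the first block. Let the next query return $x_1$ if $P=1$ and 0 otherwise.

An auditor that examines the data sets reachable from $X$ answers if $P=0$ and denies if $P=1$. This decision is not simulatable, since it reveals $P$. Nevertheless every bit remains uniform given the attacker's view, because the walk could randomize each bit without changing $P$.

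## 4. The model

### 4.1. Privacy definition

The data set $X\sim\pi$ lies in a standard Borel space $\Omega$, and the auditor can sample from $\pi$. A query is any measurable function on $\Omega$ that the auditor can evaluate. There are $T$ rounds. The *secrets* are efficiently testable events $E_1,\ldots,E_m$ with known probabilities $p_j=\pi(E_j)\ge\beta$. For a distribution $\nu$, put
$$\Delta(\nu)=\max_j\left|\frac{\nu(E_j)}{p_j}-1\right|.$$

**Definition 4.1.** Let $\lambda,\delta\in(0,1)$, and let $\nu_t$ be the posterior of $X$ given the attacker's entire view after round $t$, denials included. An auditor is *$(\lambda,\delta)$-private* if, for every adaptive and computationally unbounded attacker,
$$\Pr\big[\Delta(\nu_t)>\lambda\text{ for some }t\le T\big]\le\delta .$$

The definition in [10] reduces to this one, with adjusted parameters. The secrets are then the events $x_i\in I$, where $I$ ranges over a partition into intervals of equal mass [10, Lemma 6.1]. We also allow correlated records and secrets about groups.

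### 4.2. The walk

Let $B$ be any auditor. Fix the coins of $B$ and of the attacker, and let $H_t(x)$ be their transcript after $t$ rounds on data set $x$. Then $H_t(x)$ determines $H_{t-1}(x)$ and the next query. To test whether $H_t(x')=H_t(x)$, we replay the queries of $H_t(x)$ to $B$ on $x'$, with the same coins, and compare the replies. This requires no knowledge of the attacker's strategy.

A *proposal* is any Markov kernel $R$ that is reversible with respect to $\pi$. For i.i.d. records, $R$ might redraw or swap a few of them. For $t\ge1$, one step of the walk $K_t$ from $x$ does nothing with probability $1/2$. Otherwise it draws $x'\sim R(x,\cdot)$ and moves there if $H_t(x')=H_t(x)$. One step of $K_0$ draws a fresh sample from $\pi$.

Norms and inner products are taken with respect to $\pi$. We write $\mathbb E_t$ for expectation conditioned on $H_t(X)$. With $X^+\sim K_t(X,\cdot)$, the *Dirichlet form* is
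$$D_t(f)=\langle f,(I-K_t)f\rangle=\tfrac12\,\mathbb E\big(f(X)-f(X^+)\big)^2 .$$

**Lemma 4.1.** *Let $t,k\ge1$ and $|f|,|g|\le1$.*

1. *$K_t$ is self-adjoint with spectrum in $[0,1]$, and $\mathbb E_t[f\,K_t^kg]=\mathbb E_t[g\,K_t^kf]$.*
2. *$D_t(f)\le D_s(f)$ for $1\le s\le t$.*
3. *$D_t(K_t^kf)\le 1/(2k)$ and $\|f-K_t^kf\|_2^2\le k\,D_t(f)$.*
4. *$\sqrt{D_t(fg)}\le\sqrt{D_t(f)}+\sqrt{D_t(g)}$.*

**Proof.** *Part 1:* The acceptance condition is symmetric, so $K_t$ is reversible, and laziness makes its spectrum nonnegative. The walk preserves $H_t$, so $K_t$ commutes with multiplication by bounded functions of $H_t$. This gives the conditional identity.

*Part 2:* Every move accepted by $K_t$ is accepted by $K_s$.

*Part 3:* Apply the spectral theorem. For $z\in[0,1]$ we have $z^{2k}(1-z)\le1/(2k)$ and $(1-z^k)^2\le k(1-z)$.

*Part 4:* The absolute increment of $fg$ is at most the sum of those of $f$ and $g$. Apply the triangle inequality in $L^2$. □

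## 5. Auditing with a fuse

### 5.1. Constructing the auditor

Choose any walk length $L\ge1$ and any slack $0<\gamma\le\lambda/5$. Set
$$N=\Big\lceil\frac{4T}{\beta\gamma\delta}\Big\rceil,\qquad \eta=\frac{\beta\gamma\delta}{4NT},\qquad M=\Big\lceil\frac{\ln(2m/\eta)}{2\beta^2\gamma^2}\Big\rceil,\qquad L'=\Big\lceil\frac{2LT^4}{(\beta\gamma\delta)^2}\Big\rceil .$$
The following two algorithms use fresh private coins.

**Algorithm 1** TEST$(x,t)$.

1. Run $M$ independent walks of $L$ steps of $K_t$ from $x$.
2. Let $\hat\nu$ be the empirical distribution of their endpoints.
3. *Flag* $x$ if $\Delta(\hat\nu)>\lambda-2\gamma$.

**Algorithm 2** The fuse around $B$, in round $t$.

1. Walk $L'$ steps of $K_{t-1}$ from $X$, reaching $Z$.
2. Run $N$ independent walks of $L'$ steps of $K_{t-1}$ from $Z$, reaching $Z_1,\ldots,Z_N$.
3. If TEST$(Z_k,t)$ flags some $Z_k$, then *blow*: deny this query and all later ones.
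4. Otherwise give the reply of $B$ on $X$, which may be a denial.

Every data set visited shares the real transcript $H_{t-1}(X)$, so the fuse only needs to replay the queries actually posed.

**Theorem 5.1.** *For every auditor $B$, every proposal $R$ and every $L\ge1$, Algorithm 2 is $(\lambda,\delta)$-private. Each round uses $O(NL'+NML)$ draws from $R$ or $\pi$ and replays of $B$, and $NMm$ evaluations of secrets.*

The denials of $B$ are treated as further answers that the walk must preserve. The fuse adds only one piece of information, the time at which it blows. This is the reason for a permanent shutdown: we will sum an error over $T$ stopping times, where a rule that could resume would have $2^T$ patterns.

### 5.2. Proof of privacy

Keep the coins of $B$ and of the attacker fixed. The functions below are defined on all of $\Omega$ through the transcripts $H_t$, which do not involve the fuse.

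Let $\Delta_t(x)=\Delta(K_t^L(x,\cdot))$, and let $u_t(x)$ be the probability that TEST$(x,t)$ flags. By Hoeffding's inequality, $|\Delta(\hat\nu)-\Delta_t(x)|\le\gamma$ except with probability $\eta$. Hence
$$\Delta_t(x)>\lambda-\gamma\ \Rightarrow\ u_t(x)\ge\tfrac12,\qquad\quad \Delta_t(x)\le\lambda-3\gamma\ \Rightarrow\ u_t(x)\le\eta. \tag{1}$$
If round $t$ is reached on data set $x$, the fuse blows with probability $r_t(x)$, where
$$r_t=K_{t-1}^{L'}\big[1-(1-g_t)^N\big],\qquad g_t=K_{t-1}^{L'}u_t. \tag{2}$$
Let $\sigma\in\{0,\ldots,T\}$ be the number of replies of $B$ that are passed on. With $r_{T+1}=1$,
$$\ell_t(x):=\Pr[\sigma=t\mid X=x]=r_{t+1}(x)\prod_{s\le t}\big(1-r_s(x)\big).$$

We first show that the last reply is rarely unsafe for the short walk. Let $b_t$ be the indicator of $\Delta_t>\lambda-\gamma$.

**Lemma 5.2.** *For $1\le t\le T$, we have $\mathbb E[\ell_tb_t]\le2/N$.*

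**Proof.** By (1), $\ell_tb_t\le2u_t(1-r_t)$. By (2) and self-adjointness, which also holds for $K_0$,
$$\langle u_t,1-r_t\rangle=\langle u_t,K_{t-1}^{L'}(1-g_t)^N\rangle=\langle g_t,(1-g_t)^N\rangle\le1/N.\qquad\square$$

Next we show that the short walk hardly changes the likelihood $\ell_t$.

**Lemma 5.3.** *For $1\le t\le T$, we have $\|\ell_t-K_t^L\ell_t\|_1\le T\sqrt{L/(2L')}$.*

**Proof.** The functions $r_1$ and $r_{T+1}$ are constant. Every other $r_s$ occurring in $\ell_t$ has $1\le s-1\le t$. By (2) and parts 2 and 3 of Lemma 4.1,
$$D_t(1-r_s)=D_t(r_s)\le D_{s-1}(r_s)\le1/(2L').$$
Part 4 gives $D_t(\ell_t)\le T^2/(2L')$. Now apply the second inequality of part 3. □

**Proof of Theorem 5.1.** The attacker's view is a function of the fixed coins and of $(\sigma,H_\sigma(X))$. Let $\nu$ be the posterior given all of these, and put
$$\Phi(\nu)=\max\{0,\ \Delta(\nu)-(\lambda-\gamma)\}.$$
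If $\sigma=0$, then $\nu=\pi$, since $\ell_0$ is constant. If $\sigma=t\ge1$, Bayes' rule gives
$$\nu(E_j)=\frac{\mathbb E_t[\ell_t\mathbf 1_{E_j}]}{\mathbb E_t[\ell_t]}.$$
By part 1 of Lemma 4.1,
$$\mathbb E_t\big[\ell_t(\mathbf 1_{E_j}-p_j)\big]=\mathbb E_t\big[(\ell_t-K_t^L\ell_t)\mathbf 1_{E_j}\big]+\mathbb E_t\big[\ell_t(K_t^L\mathbf 1_{E_j}-p_j)\big].$$
Moreover $|K_t^L\mathbf 1_{E_j}-p_j|\le(\lambda-\gamma)p_j+b_t$ pointwise. Dividing by $p_j\mathbb E_t[\ell_t]$ and maximizing over $j$, we get
$$\Phi(\nu)\le\frac{\mathbb E_t|\ell_t-K_t^L\ell_t|+\mathbb E_t[\ell_tb_t]}{\beta\,\mathbb E_t[\ell_t]}\qquad\text{when }\sigma=t.$$
Since $\Pr[\sigma=t\mid H_t]=\mathbb E_t[\ell_t]$, the two lemmas yield
$$\mathbb E\,\Phi(\nu)\le\frac1\beta\sum_{t=1}^T\Big(T\sqrt{\frac{L}{2L'}}+\frac2N\Big)\le\gamma\delta .$$

This bound also holds on average over the coins. Each $\nu_t$ is the conditional expectation of $\nu$ given the attacker's view after round $t$, and $\Phi$ is convex. So $\Phi(\nu_t)$ is a nonnegative submartingale with mean at most $\gamma\delta$. By Doob's inequality, it ever exceeds $\gamma$ with probability at most $\delta$. This is the privacy claim. The operation counts follow directly from the algorithms. □

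## 6. Utility of the fuse

### 6.1. Local decoys

A common way to prove that a transcript is safe is to modify the data so that a secret is randomized while the replies are preserved. We show that the fuse benefits from any such proof whose modification is local.

**Definition 6.1.** A *$\tau$-local decoy* for round $t$ is a random data set $X^*$, jointly distributed with $X$, such that $X^*\sim\pi$ and
$$\mathbb E\big(f(X)-f(X^*)\big)^2\le\tau D_t(f)\quad\text{for all bounded }f.$$

**Theorem 6.1.** *Fix $B$ and an attacker. Suppose that for every setting of their coins, every $t$ and every $j$, there is a $\tau$-local decoy $X^*_{t,j}$ for round $t$. Suppose also that for each $t$, with probability at least $1-\eta$ over $X$ and these coins,*
$$\big|\Pr[X^*_{t,j}\in E_j\mid X]-p_j\big|\le(\lambda-4\gamma)p_j\quad\text{for all }j. \tag{3}$$
*If $L\ge\tau m^2/\eta^2$, then the fuse blows with probability at most $3\delta/4$.*

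**Proof.** Fix $t$ and the coins. Put $v_j(x)=\Pr[X^*_{t,j}\in E_j\mid X=x]$ and $e_j=K_t^L(\mathbf 1_{E_j}-v_j)$. For $|f|\le1$, let $g=K_t^Lf$. Since $X^*=X^*_{t,j}$ has law $\pi$,
$$\langle f,e_j\rangle=\langle g,\mathbf 1_{E_j}-v_j\rangle=\mathbb E\big[(g(X^*)-g(X))\mathbf 1_{E_j}(X^*)\big]\le\sqrt{\tau D_t(g)}\le\sqrt{\frac{\tau}{2L}} .$$
Thus $\|e_j\|_1\le\eta/m$. Let $A$ be the set where (3) fails. Pointwise,
$$|K_t^L\mathbf 1_{E_j}-p_j|\le(\lambda-4\gamma)p_j+K_t^L\mathbf 1_A+|e_j| .$$
So $\Delta_t>\lambda-3\gamma$ forces $K_t^L\mathbf 1_A+\sum_j|e_j|>\beta\gamma$. Averaged over $X$ and the coins, the left side is at most $2\eta$. Markov's inequality and (1) give $\mathbb E u_t\le3\eta/(\beta\gamma)$. By (2), the probability of blowing is at most
$$\sum_t\mathbb E r_t\le N\sum_t\mathbb E u_t\le3\delta/4.\qquad\square$$

For example, suppose that there are $n$ independent records, each secret concerns one record, and $R$ redraws a random record. Suppose that, with probability $1-\eta$, the data is such that redrawing any one given record changes $H_T$ with probability at most $(\lambda-4\gamma)\beta$. As a decoy, redraw the relevant record and keep the change if $H_t$ is preserved. This decoy is $4n$-local and satisfies (3). So the fuse tolerates every sufficiently stable adaptive analysis, however hard its posterior is to sample.

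### 6.2. Some hypothesis is necessary

No efficient black-box auditor can answer all safe queries. Let $X$ be uniform on $\{0,1\}^n$, with the values of the bits as secrets. Let $f_0$ be a random function into $\{0,1\}^{n/2}$. By Chernoff and union bounds, with high probability all its answers are safe. To define $f_1$, split the range at random into halves $U_0,U_1$, and choose each $f_1(x)$ uniformly from $U_{x_1}$. Every answer of $f_1$ reveals $x_1$ to an attacker who knows $f_1$.

For either function, evaluating a new point returns a uniformly random new string unless a collision occurs. Among $S$ evaluations, this has probability $O(S^22^{-n/2})$. Hence a private auditor making $S$ evaluations answers $f_0$ with probability at most $\delta+O(S^22^{-n/2})$.

## 7. Simulatable auditing from the data

In this section $\Omega$ is finite. We construct an auditor $B$ that denies unsafe queries individually, so that such queries need not cause a shutdown.

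### 7.1. Matching the ideal auditor

Our benchmark is the rule of [10] with exact posteriors, a polynomially smaller risk threshold, and a smoothed cutoff. Let $\varphi$ be 0 up to $\lambda-5\gamma$, be 1 from $\lambda-4\gamma$ on, and be linear in between. In round $t$, let $F$ be the set of data sets consistent with the answers given so far, and let $F_a=\{x\in F:q_t(x)=a\}$. Define the *risk*
$$\rho_t=\sum_a\pi(F_a\mid F)\,\varphi\big(\Delta(\pi(\cdot\mid F_a))\big).$$
The *ideal auditor* draws $\theta_t$ uniformly from $[\eta/(2T),\eta/T]$ and answers if and only if $\rho_t\le\theta_t$. It is simulatable, so the attacker's posterior is $\pi(\cdot\mid F)$. It answers every query whose probability of leaving $\Delta$ above $\lambda-5\gamma$ is at most $\eta/(2T)$. By a union bound, it keeps $\Delta\le\lambda-4\gamma$ throughout with probability at least $1-\eta$.

The *walk on* a set is the lazy walk that rejects proposals outside that set. Call an attacker *$\tau$-mixing* if the walk has spectral gap at least $1/\tau$ on $\Omega$, and on every set $F_a$ that can arise when this attacker faces the ideal auditor.

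**Algorithm 3** The seeded auditor, in round $t$.

1. Run $N_1$ walks of $L_1$ steps on $F$, starting at $X$.
2. From each endpoint $x$, run $N_1$ walks of $L_1$ steps on $F_{q_t(x)}$. Compute $\varphi(\Delta(\hat\nu))$ for the empirical distribution $\hat\nu$ of their endpoints.
3. Let $\hat\rho_t$ be the average of these values. Draw $\theta_t$ as above, and answer if and only if $\hat\rho_t\le\theta_t$.

Random thresholds are a standard way to make decisions reproducible [9].

**Theorem 7.1.** *For every $\tau\ge1$ there are $L,L_1,N_1$, polynomial in $T,m,\tau,1/\beta,1/\gamma,1/\delta$, for which the fuse around Algorithm 3 has both of the following properties.*

1. *It is $(\lambda,\delta)$-private against all attackers.*
2. *Against any $\tau$-mixing attacker, with probability at least $1-\delta$ it gives the same replies as the ideal auditor using the same thresholds.*

**Proof.** The first claim is Theorem 5.1. For the second, take $L=\lceil2\tau m^2/\eta^2\rceil$, and first place the fuse around the ideal auditor. Let $X^*$ be a fresh sample from the posterior given $H_t$. By the spectral gap,
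$$\mathbb E(f(X)-f(X^*))^2=2\,\mathbb E\operatorname{Var}(f\mid H_t)\le2\tau D_t(f).$$
This decoy satisfies (3) with probability at least $1-\eta$. By Theorem 6.1, this fuse blows with probability at most $3\delta/4$.

Next compare the two auditors without a fuse, computing $\hat\rho_t$ along the ideal run. Put $\zeta=e^{-L_1/\tau}+N_1^{-1/2}$. Each batch of $N_1$ walks starts at a stationary point of its set. It therefore estimates the mean of any $[0,1]$-valued function on that set with expected error at most $\zeta$. The function $\varphi\circ\Delta$ is $1/(\beta\gamma)$-Lipschitz in each of the $m$ probabilities, so
$$\mathbb E|\hat\rho_t-\rho_t|\le\Big(1+\frac m{\beta\gamma}\Big)\zeta .$$
The decisions differ only if the independent threshold $\theta_t$ falls between $\rho_t$ and $\hat\rho_t$. Hence the two transcripts differ with probability at most
$$\xi=\frac{2T^2}{\eta}\Big(1+\frac m{\beta\gamma}\Big)\zeta .$$

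Finally, fix the coins of the attacker and of both auditors. Let $A$ be the set of data sets on which the two transcripts differ, so that $\pi(A)\le\xi$ on average over the coins. Perform the computations of the fuse around the ideal auditor for all $T$ rounds. They examine at most $W=1+T((N+1)L'+NML)$ data sets, counting $X$ and all proposals. By stationarity, each has law $\pi$. If none lies in $A$, the fuse around Algorithm 3, run with the same coins, performs the same computations and gives the same replies. Since $W$ does not depend on $L_1$ or $N_1$, we can choose them so that $W\xi\le\delta/4$. □

Against a $\tau$-mixing attacker, the decisions are thus simulatable up to statistical distance $\delta$. As in [10, Definition 4.2], the simulator need not be efficient. We now show that in general it cannot be.

### 7.2. Blind auditors are weaker

**Theorem 7.2.** *Assume that one-way permutations exist, and fix $\lambda,\gamma,\delta$. Let $X$ consist of $n=4\kappa$ uniform bits, let the secrets be the values of the bits, and let $R$ redraw two random bits. There is an efficient $2n^2$-mixing attacker that poses two queries, such that:*

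1. *the auditor of Theorem 7.1 answers both with probability at least $1/2-\delta$;*
2. *every polynomial-time $(\lambda,\delta)$-private blind auditor answers both with probability at most $2\delta+\mathrm{negl}(n)$, even when given circuits for the queries.*

**Proof.** Divide the bits into blocks of four, and let $k(x)\in\{0,1\}^\kappa$ list the parities of the blocks. Let $f$ be a one-way permutation. The attacker picks a uniform $r\in\{0,1\}^\kappa$ and asks
$$q_1(x)=f(k(x)),\qquad q_2(x)=\begin{cases}x_1&\text{if }b(x)=1,\\ x_1\oplus x_2&\text{if }b(x)=0,\end{cases}$$
where $b(x)=\langle r,k(x)\rangle\bmod2$.

The first query leaves every bit uniform and determines $b$. The second then leaves every bit uniform if $b=0$, and reveals $x_1$ if $b=1$. So the ideal auditor answers both exactly when $b=0$, which has probability at least $1/2$.

Each relevant set is a coset of a subspace of $\mathbb F_2^n$ generated by vectors of weight at most two. The walk adds each such vector with probability at least $1/(4n^2)$. Its eigenfunctions are characters, and each nontrivial character is $-1$ on some generator. So the gap is at least $1/(2n^2)$, and the first claim follows.

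For a blind auditor, let $C$ be the event that both queries are answered. Privacy gives $\Pr[C,\ b=1]\le\delta$. The event $C$ is decided in polynomial time from $(f(k(X)),r)$. By the Goldreich–Levin theorem [7], no such computation predicts $b$ with non-negligible advantage. Hence $\Pr[C,\ b=0]\le\delta+\mathrm{negl}(n)$. □

## 8. Auditing quantile queries

Let $X_1,\ldots,X_n$ be i.i.d. with a continuous distribution. After a monotone change of variable, we may take them uniform on $[0,1]$. We count drawing and comparing real numbers as single operations. The secrets are the events $x_i\in I$, for a partition of $[0,1]$ into intervals $I$ of length $\beta$, so $m=n/\beta$. The query $(Q,k)$ returns the $k$th smallest of $\{x_i:i\in Q\}$.

For $B$ we take an overlap rule in the spirit of Dobkin, Jones, and Lipton [5]. Fix $c\in(0,1/2)$. The *monitor* accepts $(Q,k)$ if
$$|Q|\ge cn,\qquad c|Q|\le k\le(1-c)|Q|,\qquad |Q\setminus Q'|\ge cn\ \text{ for every previously accepted }Q'.$$
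With $c=1/5$, it accepts the medians of polynomially many random subsets with high probability.

The proposal picks a random ordered pair $i\ne j$. With equal probabilities it redraws $x_i$, redraws both $x_i$ and $x_j$, or swaps them.

**Theorem 8.1.** *Fix $c,\beta,\lambda,\gamma,\delta$. Let $n$ be sufficiently large, $T\le n^{1/13}$ and $L=n^7$. The fuse around the monitor runs in polynomial time and is $(\lambda,\delta)$-private against all attackers. For any list of $T$ queries chosen independently of the data, with probability at least $1-\delta$ it answers every query that the monitor accepts.*

No such statement holds for sums: the sums over large disjoint sets $Q$ and $Q'$ and over $Q\cup Q'\cup\{i\}$ reveal $x_i$. Quantile queries behave differently because their answers fall at distinct places. When $x_i$ moves past one answer, another record can cross that answer in the opposite direction without disturbing the rest. Appendix A turns this into the following lemma.

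**Lemma 8.2.** *In this setting, fix the list of queries and a round $t$. There is a set $G$ with $\pi(G)\ge1-\eta$, and for each $i$ an $O(n^{4.62})$-local decoy $X^*$, with the following property. Given $X=x\in G$, the law of $X_i^*$ is within total variation distance $o(1)$ of uniform. The bounds are uniform over the list, $t$, $i$ and $x$.*

**Proof of Theorem 8.1.** Privacy and running time follow from Theorem 5.1. Lemma 8.2 gives (3) for large $n$. Since $\eta=\Theta(T^{-2})$, we have $\tau m^2/\eta^2=O(n^{4.62+2+4/13})=o(n^7)$. So Theorem 6.1 applies. □

## 9. Conclusions and future directions

An auditor can use the real data as its sample without relying on mixing for privacy. The quality of the walk affects only how many queries are answered.

Several limitations remain. The prior must be known, and our polynomials are too large for practical use. We have not optimized the exponent $1/13$. An attacker who defeats the walk can force a permanent shutdown, and we do not know whether a polynomial-time fuse can be reset many times.

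Exact sums of real data can also freeze a fixed proposal, so our results do not replace the `sum` auditor of [10]. A more suitable walk for sums draws a noisy copy $Y$ of the data and then resamples given $Y$ and $H_t$, as in [11]. Its Dirichlet form is $\mathbb E\operatorname{Var}(f\mid Y,H_t)$, which is nonincreasing in $t$. Lemma 4.1 therefore holds for it, and so do the privacy and utility guarantees of Theorems 5.1 and 6.1. It would be interesting to implement such a walk efficiently for combinations of `sum` and `max` queries.

## Appendix A. Proof of Lemma 8.2

Let $(Q_s,k_s)$ be the queries accepted through round $t$, with answers $a_s=a_s(x)$. We ignore the null set of data sets with ties. Set $w=n^{-0.82}$ and $\epsilon=n^{-0.085}$, so that $T\epsilon=o(1)$.

Call $x$ *separated* if all $a_s$ lie in $[c/2,1-c/2]$ and any two differ by more than $2w$. This property depends only on the answers. The *windows* $(a_s-w,a_s)$ and $(a_s,a_s+w)$ are then pairwise disjoint and contain no answer. Call $x$ *even* if every subinterval of $[0,1]$ of length $w$ contains $(1\pm\epsilon)w|Q_s|$ of the values indexed by $Q_s$, for every $s$. Let $G$ be the set of separated, even data sets.

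*Part 1: $G$ is likely.* Apply Chernoff bounds to intervals with endpoints on a grid of mesh $\epsilon w/10$. Except with probability $\exp(-\Omega(n^{0.01}))$, the data is even and all answers lie in $[c/2,1-c/2]$.

Fix $s'<s$ and condition on the values indexed by $Q_{s'}$. This fixes $z=a_{s'}-2w$, which we may assume lies in $[c/4,1-c/4]$. Let $V$ count the $i\in Q_s$ with $x_i<z$. It is a constant plus a binomial variable with at least $cn$ trials and success probability $z$. So it takes any given value with probability $O(n^{-1/2})$. If $x$ is even and $a_s\in[z,z+4w]$, then $k_s-8wn\le V<k_s$. This has probability $O(w\sqrt n)$. Summing over pairs,
$$1-\pi(G)=O(T^2n^{-0.32})=o(T^{-2}),$$
which is at most $\eta$ for large $n$.

*Part 2: the decoy.* Fix $i$, and call $i$ a *witness* if $x_i=a_s$ for some $s$. The decoy applies the following two moves in succession. Both do nothing unless $x$ is separated.

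The first move acts if $i$ belongs to $C_s=\{j\in Q_s:|x_j-a_s|<w\}$ for some $s$, necessarily unique. It swaps $x_i$ with $x_j$ for a uniform $j\in C_s$. The multiset of values indexed by $Q_s$ is unchanged, and neither record crosses another answer. Hence all answers and the set $C_s$ are preserved, and the move is reversible with respect to $\pi$.

The second move acts if $i$ is not a witness. Draw $y$ uniformly from $[0,1]$. Let $S$ consist of those $s$ for which $i\in Q_s$ and $a_s$ lies between $x_i$ and $y$. For $s\in S$, call the window of $a_s$ on the side of $y$ *far*, and the other *near*. Let $A_s$ and $B_s$ count the members of $Q_s\setminus\{i\}$ in the far and near windows.

For each $s\in S$, toss an independent coin that succeeds with probability $\min\{1,A_s/(B_s+1)\}$. If some coin fails, do nothing. If all succeed, set $x_i=y$. Also, for each $s\in S$, choose $j_s$ uniformly among the $A_s$ members in the far window, and redraw $x_{j_s}$ uniformly in the near window.

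Records $i$ and $j_s$ cross $a_s$ in opposite directions, and $j_s$ crosses no other answer. So all answers are preserved. For given $(j_s)_{s\in S}$, the density of this transition in the changed coordinates is
$$\prod_{s\in S}\frac1{w\max\{A_s,B_s+1\}} .$$
In the reverse transition, the far and near counts are $B_s+1$ and $A_s-1$, which give the same density. So this move is also reversible, and $X^*\sim\pi$.

Suppose that $x\in G$. After the first move, $i$ is a witness with probability $O(1/(wn))$. That move leaves unchanged the number of members of each $Q_s$ in each of its two windows. Each coin therefore fails with probability $O(\epsilon)$. Thus $X_i^*=y$ except with probability $O(T\epsilon)=o(1)$.

*Part 3: locality.* We use comparison by paths [4]. The walk attempts any given swap, single redraw or pair redraw with probability at least $1/(3n^2)$. Consider a random pair $(Z,Z')$ with equal answers, defined on some event. Suppose that $Z$ has density at most $\alpha$ on that event. Suppose also that $Z'$ arises by a swap, or by a redraw whose conditional density is at most $\alpha'\ge1$ for each choice of one or two coordinates. Then the law of the pair is at most $3n^2\alpha\alpha'$ times that of $(X,X^+)$. Taking the expectation over that event,
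$$\mathbb E\big(f(Z)-f(Z')\big)^2\le6n^2\alpha\alpha'\,D_t(f). \tag{4}$$
In particular the first move is $6n^2$-local.

Start the second move from $Z_0\sim\pi$, and list $S$ as $s_1,\ldots,s_d$ in the direction of travel. Split the move into hops. For $k\le d$, hop $k$ gives $x_{j_{s_k}}$ its new value and puts $x_i$ at a fresh uniform point of the far window of $a_{s_k}$. Call the result $Z_k$. It is defined when $d\ge k$ and the first $k$ coins succeed. A last hop moves $x_i$ to $y$. Every hop preserves all answers.

We claim that $Z_k$ has density at most $1/w$. Given $Z_0$ and the direction of travel, $s_k$ is determined. Conditioned on $y$ lying beyond $a_{s_k}$, the sub-probability law of $Z_k$ equals that of the successful output of the second move conditioned on $y$ lying in the far window of $a_{s_k}$. The latter event has probability $w$, and the events for the two directions are disjoint. So the law of $Z_k$ is at most $1/w$ times the law of the output, which is $\pi$.

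Hence (4) applies to each hop $k\le d$, with $\alpha=1/w$ and $\alpha'=1/w^2$. If $d=0$, it applies to the last hop with $\alpha=\alpha'=1$. If $d\ge1$, read the last hop backwards. The output has density at most 1, and $Z_d$ arises from it by a fresh redraw of $x_i$ with density at most $1/w$.

There are at most $T+1$ hops, so by Cauchy–Schwarz the second move is $O(T^2n^2w^{-3})$-local. Since the first move preserves $\pi$, the triangle inequality in $L^2$ gives a bound of the same order for the composition. Finally, $T^2n^2w^{-3}\le n^{4.62}$. □

## References

[1] J. Besag, P. Clifford, Generalized Monte Carlo significance tests, Biometrika 76 (4) (1989) 633–642.

[2] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, A. Thakurta, Noiseless database privacy, in: ASIACRYPT, 2011.

[3] M. Chikina, A. Frieze, W. Pegden, Assessing significance in a Markov chain without mixing, Proceedings of the National Academy of Sciences 114 (11) (2017) 2860–2864.

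[4] P. Diaconis, L. Saloff-Coste, Comparison theorems for reversible Markov chains, Annals of Applied Probability 3 (3) (1993) 696–730.

[5] D. Dobkin, A. Jones, R. Lipton, Secure databases: Protection against user influence, ACM Transactions on Database Systems 4 (1) (1979) 97–106.

[6] C. Dwork, J. Lei, Differential privacy and robust statistics, in: STOC, 2009.

[7] O. Goldreich, L. Levin, A hard-core predicate for all one-way functions, in: STOC, 1989.

[8] M. Guarnieri, S. Marinovic, D. Basin, Securing databases from probabilistic inference, in: IEEE Computer Security Foundations Symposium, 2017.

[9] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell, Reproducibility in learning, in: STOC, 2022.

[10] K. Kenthapadi, N. Mishra, K. Nissim, Denials leak information: Simulatable auditing, Journal of Computer and System Sciences 79 (2013) 1322–1340.

[11] Y.T. Lee, R. Shen, K. Tian, Structured logconcave sampling with a restricted Gaussian oracle, in: COLT, 2021.

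[12] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke, Privately evaluating untrusted black-box functions, arXiv:2503.19268, 2025.

[13] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D.X. Wu, Locally stationary distributions: A framework for analyzing slow-mixing Markov chains, arXiv:2405.20849, 2024.

[14] P. Mardziel, S. Magill, M. Hicks, M. Srivatsa, Dynamic enforcement of knowledge-based security policies, in: IEEE Computer Security Foundations Symposium, 2011.

[15] S. Nabar, B. Marthi, K. Kenthapadi, N. Mishra, R. Motwani, Towards robustness in query auditing, in: VLDB, 2006.

[16] R. Rogers, A. Roth, J. Ullman, S. Vadhan, Privacy odometers and filters: Pay-as-you-go composition, in: NeurIPS, 2016.

[17] L. Zhang, S. Jajodia, A. Brodsky, Simulatable binding: Beyond simulatable auditing, in: Secure Data Management, 2008.

[18] X. Zhu, M. Sridhar, S. Devadas, Private prediction via PAC privacy, arXiv:2601.14033, 2026.
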